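# Unique Characterisations of Ontology-Mediated Path Queries with Reflexive Until Can Be Triply Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known transfer theorems turn small characterisations of atemporal queries by examples into small characterisations of temporal path queries mediated by an ontology. They cover safe queries with next and eventually, and peerless queries with strict until. We show that this transfer fails for the reflexive until. Under one fixed propositional Horn ontology, there are peerless path queries of size $O(n)$ that are uniquely characterisable but need at least $2^{2^{2^n}}$ examples. Three exponentials suffice for every satisfiable, uniquely characterisable path query built from $\mathcal{ELI}$-queries in a finite signature and mediated by an $\mathcal{ALCHI}$ ontology. Without an ontology, a read-once query already needs doubly exponentially many examples. For propositional Horn ontologies, deciding unique characterisability is ExpSpace-complete.

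## 1 Introduction

A set of positive and negative data examples uniquely characterises a query within a class if no inequivalent query in the class fits it. The size of the smallest such set measures how hard the query is to explain by examples. It is also a lower bound on the cost of learning it with membership queries.

Jung, Ryzhikov, Wolter and Zakharyaschev (2024) proved two transfer theorems for temporal path queries mediated by an ontology. Both assume that the ontology admits containment reduction. Their Theorem 9 treats $\bigcirc$, the strict eventuality $\Diamond$ and the reflexive eventuality $\Diamond_r$. If the domain queries have polysize characterisations, then a satisfiable path query has either a polysize characterisation or none, and a condition called safety tells which. Their Theorem 12 treats peerless queries with the strict until $\mathsf U$. It gives polysize characterisations if split-partners are polynomial and the split-partner of $\bot$ is a singleton.

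The operator missing from this list is the *reflexive* until $\mathsf U_r$, the usual until of LTL. Path queries with $\mathsf U$ and $\mathsf U_r$ contain both families, so they are the natural setting for a common generalisation. We determine how large their characterisations can be. Write $\exp_3(n)=2^{2^{2^n}}$.

**Upper bound.** Over a finite signature and an $\mathcal{ALCHI}$ ontology, a satisfiable path query with any unique characterisation has one of triply exponential size (Theorem 1).

**Empty ontology.** The nested reflexive until over $4n+4$ distinct concept names is uniquely characterisable, and the least number of examples is $2^{2^{\Theta(n)}}$ (Theorem 2).

**Fixed ontology.** Our main result is that one fixed propositional Horn ontology forces $\exp_3(n)$ examples for some characterisable queries of size $O(n)$ (Theorem 3). The atemporal hypotheses of both transfer theorems hold here with constant bounds. The queries are peerless and all their labels are concept names. The construction also shows that deciding characterisability is ExpSpace-complete when a propositional Horn ontology is part of the input (Theorem 5).

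The main text gives the constructions, and the appendix gives the proofs.

## 2 Related Work

Fortin et al. (2022) introduced unique characterisations of temporal queries. They proved an exponential upper bound for ontology-free path queries with strict until and superpolynomial lower bounds for branching queries. We adopt their view of path queries as regular expressions and automata.

Ten Cate, Fisman, Ohayon and Sestic (2026) classified the operator-defined fragments of LTL in which all formulas have finite characterisations over finite words. With at least two propositions, no fragment with until qualifies. They also gave a doubly exponential upper bound for a monotone eventuality fragment with transfinite examples. We ask instead how large a characterisation must be when one exists. We know of no earlier lower bound beyond a single exponential for temporal queries.

Our upper bound uses limitedness of distance automata (Hashiguchi 2000; Leung and Podolskiy 2004; Kirsten 2005). Barceló, Figueira and Romero (2019) made similar use of it for boundedness of conjunctive regular path queries. The recursion in Theorem 2 resembles that of Krötzsch, Masopust and Thomazo (2017) for partially ordered automata. Describing long computations by their errors goes back to Meyer and Stockmeyer (1972).

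## 3 Ontologies, Temporal Data and Queries

We use the framework of Jung et al. (2024). Fix a finite signature $\sigma$ and an $\mathcal{ALCHI}$ ontology $\mathcal O$ in $\sigma$. *Domain queries* are the $\mathcal{ELI}$-queries (ELIQs) in $\sigma$, including $\top$ and $\bot$. Containment wrt $\mathcal O$ is written $\models_{\mathcal O}$.

A *temporal data instance* is a finite sequence of data instances, called *slices*, with a distinguished individual. All later slices are empty. A domain query holds at time $t$ if that individual is a certain answer over slice $t$ wrt $\mathcal O$. An instance with an unsatisfiable slice satisfies every query.

The class $\mathcal C$ consists of the *path queries*
$$q=r_0\wedge(l_1\,\mathsf U_1\,(r_1\wedge\dots(l_d\,\mathsf U_d\,r_d)\dots)),\qquad \mathsf U_i\in\{\mathsf U,\mathsf U_r\},$$
whose *labels* $r_i,l_i$ are domain queries. A *match* is a sequence $0=t_0\le\dots\le t_d$ such that $r_i$ holds at $t_i$ and:

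- if $\mathsf U_i=\mathsf U_r$, then $l_i$ holds throughout $[t_{i-1},t_i)$;
- if $\mathsf U_i=\mathsf U$, then $t_{i-1}<t_i$ and $l_i$ holds throughout $(t_{i-1},t_i)$.

A satisfiable instance satisfies $q$ iff it has a match. The operators $\bigcirc,\Diamond,\Diamond_r$ are $\bot\,\mathsf U$, $\top\,\mathsf U$ and $\top\,\mathsf U_r$. We call $q$ *peerless* if $l_i$ and $r_i$ are incomparable wrt $\mathcal O$ for all $i$. We assume queries are *trimmed*: $d=0$ or $r_d\not\equiv_{\mathcal O}\top$. This loses no generality and keeps matches inside the instance.

A pair $(E^+,E^-)$ of finite sets of instances *uniquely characterises* $q$ if, up to equivalence wrt $\mathcal O$, $q$ is the one query in $\mathcal C$ that is true on all of $E^+$ and false on all of $E^-$.

A *proper weakening* of $q$ is a $q'\in\mathcal C$ with $q\models_{\mathcal O}q'$ and $q'\not\models_{\mathcal O}q$. A *witness* for it is an instance satisfying $q'$ but not $q$. In any unique characterisation, $E^-$ contains a witness for every proper weakening.

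We need two facts from Jung et al. (2024, Lemma 1 and Theorem 3).

- **(F1)** A satisfiable ELIQ $r$, read as a data instance $\hat r$, entails an ELIQ $r'$ wrt $\mathcal O$ iff $r\models_{\mathcal O}r'$.
- **(F2)** For a finite set $\Theta$ of domain queries, one can compute in exponential time a finite set $\mathcal S(\Theta)$ of pointed instances, a *split-partner*. Some member of it entails a domain query $r$ iff $r\not\models_{\mathcal O}\theta$ for all $\theta\in\Theta$.

An ontology is *propositional Horn* if $\sigma$ has only concept names and all axioms have the form $A\sqsubseteq B$ or $A\sqcap A'\sqsubseteq B$.

## 4 Unique Characterisations wrt $\mathcal{ALCHI}$ Ontologies

Positive examples account for only one exponential.

**Lemma 1.** *Every satisfiable $q\in\mathcal C$ has an exponential-size set $E_q^+$ of positive examples, each of polynomial length, such that $q'\in\mathcal C$ is true on all of $E^+_q$ iff $q\models_{\mathcal O}q'$.*

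Negative examples are harder, because proper weakenings with $\mathsf U_r$ can be arbitrarily deep. We let an automaton read the weakening and guess a witness, paying for its length.

**Theorem 1.** *Let $\mathcal O$ be an $\mathcal{ALCHI}$ ontology in a finite signature $\sigma$. If $q\in\mathcal C$ is satisfiable and uniquely characterisable wrt $\mathcal O$, then it has a unique characterisation of size $\exp_3(\mathrm{poly}(|q|+|\mathcal O|+|\sigma|))$.*

## 5 Unique Characterisations wrt the Empty Ontology

From now on $\mathcal O$ is propositional Horn, possibly empty. We identify conjunctions with sets of concept names and write $cl$ for closure under $\mathcal O$. An instance is a word whose *letters* are closed sets.

A query using only $\mathsf U_r$ is *reflexive*. We write it as $r_0\,l_1^*\,r_1\cdots l_d^*\,r_d$, omitting any $r_i=\top$, and picture it as a row of *cells* $l_i$ separated by *gates* $r_i$.

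A letter *opens* the gates and *holds* the cells whose labels it contains. Initially one token stands before $r_0$. When a letter is read, each token is copied to all places it can reach by moving right through open gates. Then all tokens outside held cells are removed. The word satisfies the query iff some token *exits* through the last gate. This process is monotone in letters and tokens, and repeating a letter immediately has no further effect.

Call a reflexive query *plain* if:

- every gate is $\top$ or a concept name;
- $\rho=\bigcup_i cl(r_i)$ is closed;
- $cl(r_i\cup l_{i+1})\cap\rho=cl(r_i)$ for $i<d$.

Fix a witness for a proper weakening $q'$ of $q$, and a match of $q'$ in it. A *$C$-interval* is an interval of positions, excluding $0$, at which the match passes only gates contained in $C$. A position is *$C$-free* if adding $C$ to its letter, and closing, does not change that letter's effect on the current tokens of $q$.

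**Lemma 2.** *Let $q$ be plain with $d$ cells, and let $q'$ be a proper weakening. Then $q'$ is reflexive, and every shortest witness has the following properties.*

*(i) After removing at most $d+2$ positions, it splits into at most $d+1$ intervals, each a $cl(r_i)$-interval for some $i$.*

*(ii) Every $C$-interval has at most $2^d$ $C$-free positions.*

*(iii) Every $C$-interval with $|C|\le1$ has length at most $(2^d+1)^2$.*

If the lengths of shortest witnesses are bounded independently of $q'$, then $E_q^+$ and all negative words up to that length characterise $q$.

**Theorem 2.** *For $n\ge1$, let $\sigma$ consist of the distinct concept names in*
$$q=L_0\,\mathsf U_r\,(A_0\wedge(L_1\,\mathsf U_r\,(A_1\wedge\dots(L_{2n+1}\,\mathsf U_r\,A_{2n+1})\dots))).$$
*Wrt the empty ontology, $q$ has a unique characterisation of size $2^{2^{O(n)}}$, and every unique characterisation has at least $2^{2^{n-1}}$ negative examples.*

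In the proof, removing all tokens takes exponentially many steps. Exponentially many of those steps come in two versions, and no negative example can serve both.

## 6 Unique Characterisations wrt a Fixed Ontology

**Theorem 3.** *There are a fixed propositional Horn ontology $\mathcal O$, in a fixed signature, and reflexive peerless queries $q_n$ of size $O(n)$, for $n\ge2$, such that:*

*(i) $q_n$ is uniquely characterisable wrt $\mathcal O$ within $\mathcal C$;*

*(ii) every unique characterisation of $q_n$ has at least $\exp_3(n)$ negative examples, even within the reflexive queries;*

*(iii) for some constant $c$, at least $2^n$ negative examples are needed within the reflexive queries of depth at most $cn$.*

There are only finitely many domain queries here, and all instances are satisfiable. So domain characterisations and split-partners have constant size, and $\bot$ has a singleton split-partner. Part (iii) shows that the polynomial bound for bounded depth (Jung et al. 2024, Theorem 9(iii)) also fails for $\mathsf U_r$.

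We derive Theorem 3 from a simulation result. Let $\mathfrak B$ be a DFA with alphabet $\Delta$, initial state $s_0$ and transition function $\delta$. Let $n\ge2$ and $N=n2^n$. A word over $\Delta$ is *good* if $\mathfrak B$ accepts none of its factors of length $N$.

**Theorem 4.** *There are a propositional Horn ontology $\mathcal O$ and a reflexive peerless query $q$ such that $q$ is uniquely characterisable wrt $\mathcal O$ iff there are finitely many good words. Every unique characterisation has at least as many negative examples as there are good words.*

*The pair can be computed in time polynomial in $|\mathfrak B|+n$. Alternatively, $\mathcal O$ and $\sigma$ can be chosen to depend on $\mathfrak B$ only, with $|q|=O(n)$ for fixed $\mathfrak B$.*

The idea is that a weakening of $q$ spells out a word over $\Delta$, and a witness may omit some of the letters on offer. By omitting letters it can start a timer and run $\mathfrak B$ for $N$ steps. This shortens the witness if $\mathfrak B$ accepts. Otherwise a token exits. The construction has four parts.

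**Counters.** Let $Z=\{0,1\}^3$, with components *parity*, *digit* and *carry*, and let $o=(0,0,0)$. For $z=(u,x,c)$ and $z'=(u',x',c')$ put
$$F(z,z')=(1-u,\ x\oplus j,\ x\wedge j),\qquad j=\begin{cases}c'&\text{if }u'=1-u,\\ 1&\text{if }u'=u.\end{cases}$$
The exception is that $F$ is undefined if $u'=u$ and $c'=1$ (*overflow*). A sequence $z_0z_1\dots$ is *$h$-counting* if $z_t=F(z_{t-h},z_{t-1})$ for all $t\ge h$.

**Lemma 3.** *For each $h\ge2$, the $h$-counting sequences have bounded length. The longest one beginning with $o^h$ has exactly $h2^h$ further symbols.*

**Blocks and patterns.** Encode letters $y\in\Delta$ and pairs $(z,s)$, with $z\in Z$ and $s$ a state, in binary, writing each bit as $01$ or $10$. Let $m$ be the combined length of the two codes.

A *block* is a string of $p$ bits numbered from $0$, with $p$ fixed below. Bit $1$ is its *flag*, bits $2,\dots,m+1$ are its *code*, and the other bits are ignored. The block is *on* if the flag is $1$ and *off* otherwise. Its *content* is its code if it is on, and "off" otherwise. A block is *legal* if it is on and is either

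- *unmarked*: the code of some $y$ followed by all ones; or
- *marked*: the code of some $y$ followed by the code of some $(z,s)$.

For an unmarked block set $z=o$ and $s=s_0$. Changing ones to zeros can turn it into any marked block with the same $y$, but into no legal block with another $y$.

A triple $(B,B',B'')$ is *admissible* if $B,B'$ are legal and one of the following holds:

- **(a)** $B'$ and $B''$ are unmarked;
- **(b)** $B''$ is marked, $z(B'')=F(z(B),z(B'))$ and $s(B'')=\delta(s(B'),y(B''))$;
- **(c)** $B''$ is off, $F(z(B),z(B'))$ is undefined and $s(B')$ is accepting.

A *window* $B_0\dots B_n$ of consecutive blocks is *bad* if $B_0,\dots,B_{n-1}$ are on and $(B_0,B_{n-1},B_n)$ is inadmissible.

Let $k$ be the number of inadmissible triples of contents whose first two members are on. Put $p=2k$ and $\ell=(n+1)p$. The all-zero code is illegal, so $k\ge2^{2m}$ and $p\ge m+3$.

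The bad windows are described by $k$ *patterns* $\pi_1,\dots,\pi_k\in\{0,1,*\}^\ell$, one per triple, where $*$ matches either bit. Each pattern specifies the $n+1$ flags and the three contents, and has $*$ elsewhere, including at both ends. Every block that is on matches the beginning of some pattern.

**The query.** From left to right, $q$ has these cells:

- a *source*;
- *delay cells* $e_0,\dots,e_{K-1}$, where $K=M+p$ and $M=p\ell$;
- a *work zone* of $M$ cells.

The work zone consists of *stations* $(\kappa,i)$, for $1\le\kappa\le k$ and $0\le i<\ell$. They are sorted by *height* $2\kappa+i$, with ties broken arbitrarily. A station is two adjacent cells, $in(\kappa,i)$ followed by $out(\kappa,i)$, with an *inner gate* between them.

The cell $e_i$ and the cells of $(\kappa,i)$ have *colour* $i\bmod p$. The *predecessor* of $(\kappa,i)$ is $out(\kappa,i-1)$ if $i>0$, and $e_{K-1}$ if $i=0$.

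Take the *symbols* $\Gamma=\{0_\varphi,1_\varphi\mid\varphi\in\mathbb Z_p\}\cup\{\alpha,\omega\}$, and call $\varphi$ the *phase*. The symbols act as follows.

- $0_\varphi$ holds the source and all cells of colour $\varphi$. It opens the gate before each delay cell of colour $\varphi$. For each station $(\kappa,i)$ of colour $\varphi$, it opens all gates from its predecessor to $in(\kappa,i)$, and also the inner gate unless $\pi_\kappa(i)=1$. In addition, $0_0$ opens all gates to the right of $out(1,\ell-1)$.
- $1_\varphi$ opens the inner gates of stations of colour $\varphi$. It holds the source and all cells of colour $\varphi$, except those of stations with $\pi_\kappa(i)=0$.
- $\omega$ opens nothing and holds nothing.
- $\alpha$ opens every gate but the last and holds exactly the set $S_0$ defined after Lemma 4.

A *regular slot* of phase $\varphi$ is a word in $0_\varphi\{0_\varphi,1_\varphi\}^*$. Its *bit* is $1$ iff $1_\varphi$ occurs in it. Thus regular slots of phases $0,\dots,p-1$ spell a block.

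**Lemma 4.** *Suppose the source is occupied and regular slots of consecutive phases are read. After the first $K+\ell+2p$ slots:*

*(i) at the end of a slot, $out(\kappa,i)$ is occupied iff its colour is the current phase and the last $i+1$ bits match $\pi_\kappa(0)\dots\pi_\kappa(i)$;*

*(ii) a station has tokens in a slot only if its predecessor was occupied before the slot, and tokens enter the work zone only at the first symbol of a block;*

*(iii) a token exits exactly when a block starts just after a bad window;*

*(iv) the token set at the end of a slot depends only on the phase and the last $\ell$ bits.*

Start with only the source occupied and read a fixed unmarked block repeatedly. No token exits, and the token set at block boundaries stabilises. This set is $S_0$. It meets the work zone.

Label the first gate with a concept name $R$. Label any other gate $W_X$ if it follows a work cell and $G_X$ otherwise, where $X\subseteq\Gamma$ is the set of symbols opening it. Label a cell $H_X$, where $X$ is the set of symbols holding it.

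**The ontology.** The signature consists of $\Gamma$, the name $R$, a set $P=\{P_\varphi\mid\varphi\in\mathbb Z_p\}$, and the names $G_X,W_X,H_X$. For the fixed ontology, $X$ ranges over all subsets of $\Gamma$. For the polynomial-time version, we keep only those $G_X,W_X,H_X$ that occur in $q$.

For $\gamma\in\Gamma$, let $[\gamma]$ consist of $\gamma$ and all $G_X,W_X,H_X$ with $\gamma\in X$. Add $P_\varphi$ to $[0_\varphi]$, and add $R$ and all of $P$ to $[\alpha]$. The axioms are:

- **(O1)** $\gamma\sqsubseteq A$, for $A\in[\gamma]$;
- **(O2)** $R\sqsubseteq P_\varphi$, for all $\varphi$;
- **(O3)** $\gamma\sqcap A\sqsubseteq P_\varphi$ and $\gamma\sqcap A\sqsubseteq W_X$, for $A\notin[\gamma]$ and all $\varphi,X$;
- **(O4)** $\gamma\sqcap R\sqsubseteq G_X$, for $\gamma\ne\alpha$ and all $X$.

Each $[\gamma]$ is closed and acts as $\gamma$. We call these letters *exact*. Any other closed letter containing a symbol is *overfull*. By (O3), it contains $P$ and makes every token in the work zone exit.

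The query $q$ is plain and peerless. The size and time bounds of Theorem 4 follow because $p$ is polynomial in $|\mathfrak B|$ and independent of $n$. Correctness is proved in Appendix C.

*Proof of Theorem 3.* Let $\Delta=Z\times\{0,1\}$. Let $\mathfrak B$ accept a word with $Z$-components $z_1\dots z_j$, $j\ge3$, unless $z_j=F(z_1,z_{j-1})$. This DFA does not depend on $n$.

A word is good iff its $Z$-components are $(N-1)$-counting. By Lemma 3 there are finitely many good words, and some have length at least $2^{N-1}\ge2^{2^n}$. Their second components are arbitrary, so there are at least $\exp_3(n)$ of them. Theorem 4 gives (i) and (ii), since the weakenings $q_y$ in its proof are reflexive. For (iii), all words $y$ of length $n$ are good, and their weakenings $q_y$ have depth $O(n)$. ∎

**Theorem 5.** *Given a propositional Horn ontology $\mathcal O$, its signature and $q\in\mathcal C$, it is ExpSpace-complete to decide whether $q$ is uniquely characterisable wrt $\mathcal O$. Hardness holds for reflexive peerless queries.*

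## 7 Outlook

Two questions remain open.

1. For the empty ontology and propositional queries, our bounds are doubly exponential from below and triply exponential from above. Does the third exponential need an ontology?
2. Theorems 2 and 3 show that peerlessness and atomic labels do not give small characterisations with $\mathsf U_r$. Which natural restrictions do?

## References

Barceló, P.; Figueira, D.; and Romero, M. 2019. Boundedness of conjunctive regular path queries. In *Proc. ICALP*.

Fortin, M.; Konev, B.; Ryzhikov, V.; Savateev, Y.; Wolter, F.; and Zakharyaschev, M. 2022. Unique characterisability and learnability of temporal instance queries. In *Proc. KR*. arXiv:2205.01651.

Hashiguchi, K. 2000. New upper bounds to the limitedness of distance automata. *Theor. Comput. Sci.* 233.

Jung, J. C.; Ryzhikov, V.; Wolter, F.; and Zakharyaschev, M. 2024. Unique characterisability and learnability of temporal queries mediated by an ontology. In *Proc. KR*. arXiv:2306.07662.

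Kirsten, D. 2005. Distance desert automata and the star height problem. *RAIRO Theor. Inform. Appl.* 39.

Krötzsch, M.; Masopust, T.; and Thomazo, M. 2017. Complexity of universality and related problems for partially ordered NFAs. *Inf. Comput.* 255.

Leung, H., and Podolskiy, V. 2004. The limitedness problem on distance automata: Hashiguchi's method revisited. *Theor. Comput. Sci.* 310.

Meyer, A. R., and Stockmeyer, L. J. 1972. The equivalence problem for regular expressions with squaring requires exponential space. In *Proc. SWAT*.

ten Cate, B.; Fisman, D.; Ohayon, R.; and Sestic, P. 2026. Characterizing LTL formulas by examples. In *Proc. MFCS*. arXiv:2604.22097.

## A Proofs for Section 4

**Proof of Lemma 1.** Let $\bar t=(t_0,\dots,t_d)$ satisfy the order conditions on a match. Define $D_{\bar t}$ by putting $\hat r$ at each time up to $t_d$, where $r$ is the conjunction of the labels required there. If $\bar t$ is a match in a satisfiable instance $D$, then $D_{\bar t}$ is satisfiable. By (F1), every query true in $D_{\bar t}$ is then true in $D$.

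Let $E_q^+$ consist of the satisfiable $D_{\bar t}$ with all gaps $t_i-t_{i-1}\le d+2$. Suppose $q'$ is true on $E_q^+$. Shrinking all positive gaps to $1$ gives a member with at most $d+1$ slices, so $q'$ has at most $d$ strict operators.

A match $\bar t'$ of $q'$ survives duplication of the slice at any time other than the times $t'_{i-1}$ at which a strict operator starts. So among any $d+1$ consecutive equal slices, one can be duplicated. A gap of $d+2$ contains that many and can therefore be stretched arbitrarily. Hence $q'$ holds in every satisfiable $D_{\bar t}$, and $q\models_{\mathcal O}q'$. The converse is immediate. ∎

**Proof of Theorem 1.** A *distance automaton* is an NFA whose transitions cost $0$ or $1$. The cost of an accepted word is the least cost of an accepting run. The automaton is *limited* if these costs are bounded. We use two results:

- A limited automaton with $\nu$ states has all costs at most $2^{O(\nu^3)}$, whatever its alphabet (Hashiguchi 2000; Leung and Podolskiy 2004).
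- Limitedness is decidable in PSpace (Leung and Podolskiy 2004; Kirsten 2005).

*A finite alphabet of slices.* Let $\Lambda$ be the union of the sets $\mathcal S(\Theta\cup\{\bot\})$, over all sets $\Theta$ of labels of $q$. It has exponential size, and its members are satisfiable.

Take a satisfiable slice, and let $\Theta$ be the labels it does not entail. By (F2), each domain query it entails is entailed by a member of $\mathcal S(\Theta\cup\{\bot\})$. These queries are closed under conjunction and the set is finite, so one member entails them all. That member entails nothing in $\Theta$.

Thus every witness can be replaced by a witness over $\Lambda$ of the same length. Slices are put on a common domain by adding isolated individuals, which does not affect $\mathcal{ALCHI}$ answers. By the subset construction, the words over $\Lambda$ satisfying $q$ are recognised by a DFA $\mathfrak A$ with $2^{O(|q|)}$ states.

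*The distance automaton.* It reads a query $q'$ as $r'_0$ followed by triples $(\mathsf U'_i,l'_i,r'_i)$, and uses one bit to check that $q'$ is trimmed. It is the union of two parts.

The first part accepts at cost $0$ iff $q'$ is false in some $D\in E_q^+$. It guesses $D$ and maintains the set of possible values of $t'_i$.

The second part guesses a witness. Its state $(\lambda,S)$ records the slice at $t'_i$ and the state of $\mathfrak A$ just after it. On $r'_0$ it guesses, at cost $0$, a first slice entailing $r'_0$. On $(\mathsf U',l',r')$ it has two options:

- It stays, at cost $0$, if $\mathsf U'=\mathsf U_r$ and $\lambda$ entails $r'$.
- It moves to $(\lambda',S')$, at cost $1$, if $\lambda'$ entails $r'$ and some word $v\lambda'$ takes $S$ to $S'$ with all slices of $v$ entailing $l'$. If $\mathsf U'=\mathsf U_r$, then $\lambda$ must entail $l'$ too.

It accepts if $S$ is rejecting. A witness of length $h$ gives a run of cost less than $h$. A run of cost $c$ gives a witness of length at most $1+c|\mathfrak A|$, by choosing each $v$ shortest.

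The automaton has exponentially many states. Its alphabet becomes finite when symbols with the same transitions are identified.

If $q$ has a characterisation $(E^+,E^-)$, then by Lemma 1 every accepted query either has cost $0$ or is a proper weakening. In the second case it has a witness in $E^-$. So the automaton is limited.

Conversely, if the automaton is limited, every proper weakening has a witness over $\Lambda$ of doubly exponential length. Then $E_q^+$ and all negative words over $\Lambda$ up to that length form a triply exponential characterisation. ∎

## B Proofs for Section 5

**Proof of Lemma 2.** The one-letter word $\rho$ satisfies $q$, hence $q'$. So $q'$ is reflexive and all its gates are contained in $\rho$.

(i) The word $cl(r_0\cup l_1)\cdots cl(r_{d-1}\cup l_d)\,cl(r_d)$ also satisfies $q'$. A match in it divides the gates of $q'$ into $d+1$ consecutive, possibly empty, groups. By plainness, the gates in group $i$ are contained in $cl(r_i)$. In the witness, remove position $0$ and each position where the last gate of a group is passed. A shortest witness ends at the last of these positions.

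(ii) Suppose we delete positions and add the gates passed there to the next remaining letter. A match of a reflexive query is preserved, because every remaining position stays in the same cell.

If there were more than $2^d$ $C$-free positions, two of them, $t<t'$, would be preceded by the same token set. Deleting $[t,t')$ and adding $C$ at $t'$ would give a shorter witness.

(iii) Positions whose letters contain $C$ are $C$-free. The intervals between them are $\emptyset$-intervals, in which all positions are $\emptyset$-free. Apply (ii) twice. ∎

**Proof of Theorem 2.** The query is plain and $|cl(r_i)|\le1$. By Lemma 2, shortest witnesses have length $2^{O(n)}$. This gives the upper bound.

*A slow way to remove tokens.* Number the cells $0,\dots,2n+1$, so that gate $A_i$ follows cell $i$. For $1\le k\le2n$, let the letter $a_k$ hold cells $0,\dots,2n$ except $k$, and open:

- $A_k$ and $A_{k+2},\dots,A_{2n+1}$, if $k$ is odd;
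- $A_k,\dots,A_{2n-1}$, if $k$ is even.

A word over these letters *clears* $S\subseteq\{1,\dots,2n\}$ if it takes $S$ to $\emptyset$ without an exit. Every $S$ is cleared by $w_1$, where $w_{n+1}=\varepsilon$ and $w_i=w_{i+1}a_{2i-1}a_{2i}w_{i+1}$. Let $v(S)$ be the least length of a clearing word. It is monotone in $S$.

Let $f_i$ be the least number of even letters needed to take cells $2i-1,\dots,2n$ from full to empty without an exit. Before the first $a_{2i-1}$, the cells above $2i$ must be emptied. After it, cell $2i$ is occupied until the next $a_{2i}$, which refills them. So $f_i\ge2f_{i+1}+1$, with $f_{n+1}=0$.

Clearing $\{1\}$ requires $a_1$ and later $a_2$, which fills cells $3,\dots,2n$. Hence a shortest clearing word $x_h\dots x_1$ for $\{1\}$ has at least $1+f_2\ge2^{n-1}$ even letters. It starts with $x_h=a_1$.

*The weakenings.* Let $\beta$ add one of $A_{2n},A_{2n+1}$ to each even letter $x_j$, giving $x_j^\beta$. Odd letters are unchanged. This does not alter their action on cells $0,\dots,2n$. With $e=\{A_1,\dots,A_{2n+1}\}$, put
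$$q_\beta=L_0^*\,A_0\,(x_h^\beta)^*\cdots(x_1^\beta)^*\,e^*\,A_0\,L_1^*A_1\cdots L_{2n+1}^*A_{2n+1}.$$
Skipping the new cells shows $q\models q_\beta$. A witness is $(x_h^\beta\cup\{A_0\})\,x_{h-1}^\beta\cdots x_1^\beta\,e\,(e\cup\{A_0\})$. There are at least $2^{2^{n-1}}$ choices of $\beta$, so it suffices to show that any witness $D$ determines $\beta$.

Fix a match of $q_\beta$ in $D$. *Stage $j$* is the time it spends in cell $x_j^\beta$. Let $v_t$ be the value of $v$ on the tokens of $q$ in cells $1,\dots,2n$ just before time $t$. Let $\theta$ be the first time at which $L_0$ fails.

The match is in cell $e$ at time $\theta$, since otherwise $D$ would satisfy $q$. While it is in that cell, $v_t=0$, since otherwise a token would exit.

Some stage is nonempty, because otherwise $A_0$ and $e$ would occur together and the token of cell $0$ would exit. At the first nonempty stage, $A_0$ puts a token into cell $1$. By monotonicity, the letters $x_j$ of the nonempty stages clear $\{1\}$. So all stages are nonempty.

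For $j<h$, monotonicity and minimality of $h$ give $v_t\ge j$ at the start of stage $j$. Throughout stage $j$ we have $v_t\le j$, as $x_j\dots x_1$ clears the current set. So the last time $\tau_j\le\theta$ with $v_{\tau_j}\ge j$ lies in stage $j$. This time depends on $D$ alone.

Suppose $x_j=a_k$ with $k$ even. Since $v$ drops at $\tau_j$, cell $k$ is occupied then. If the letter contained both $A_{2n}$ and $A_{2n+1}$, that token would exit. So it contains exactly the one chosen by $\beta$. ∎

## C Proofs for Section 6

**Proof of Lemma 3.** Parities at distance $h$ differ. So parity changes occur in every $h$ steps and recur with period $h$.

Take two consecutive changes at positions at least $h$. Read the digits from the first up to just before the second as a binary number, least significant digit first. A shift by $h$ increments this number. Within $2^h$ shifts it wraps around, its last carry is $1$, and $F$ is undefined at the next position.

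Starting from $o^h$, the following rows of length $h$ have values $1,\dots,2^h-1,0$, and overflow first occurs after the last of them. ∎

**Proof of Lemma 4.** Before any slot other than the first, of phase $\varphi$, all tokens outside the source have colour $\varphi-1$.

Distinct stations of one colour have distinct heights of equal parity. So the gates that $0_\varphi$ opens in and into the work zone connect the following pairwise disjoint intervals of cells.

- For each station $(\kappa,i)$ of colour $\varphi$ with $i>0$, there is an interval from its predecessor into the station. It involves two consecutive heights and meets no other station of colour $\varphi-1$ or $\varphi$.
- If $\varphi=0$, there is an interval from $e_{K-1}$ to $out(k,0)$. It involves heights at most $p$, whereas stations of colour $p-1$ have height at least $p+1$.
- If $\varphi=0$, there is an interval from $out(1,\ell-1)$ to the exit. It involves heights at least $\ell+1$, whereas stations of colour $0$ have height at most $\ell$.

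Hence a token arrives at $in(\kappa,i)$ iff the predecessor was occupied. If $\pi_\kappa(i)=*$, it also reaches $out(\kappa,i)$ and stays. If $\pi_\kappa(i)=1$, it gets there iff $1_\varphi$ occurs. If $\pi_\kappa(i)=0$, it gets there, but both cells are emptied if $1_\varphi$ occurs. Further symbols $0_\varphi$ change nothing.

As patterns end in $*$, an exit occurs iff $\varphi=0$ and some $out(\kappa,\ell-1)$ was occupied.

The delay cells shift by one per slot, and the source feeds $e_0$ at phase $0$. So after $K+p$ slots, each block starts all the patterns. All four claims follow by induction on $i$. ∎

**Proof of Theorem 4.** Write $q=R\,q^-$, where $q^-$ begins with the source.

For a good word $y$, take its sequence of unmarked blocks, with ignored bits $0$. Translate a bit at phase $\varphi$ into $P_\varphi\,0_\varphi^*$ if it is $0$, and into $P_\varphi\,0_\varphi^*\,1_\varphi^*$ if it is $1$. Call the result $T_y$, and put
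$$q_y=R\ \alpha^*\ T_y\ P_0\,0_0^*\ \omega^*\ q^-.$$
By (O2), all new gates can be passed at time $0$, so $q\models_{\mathcal O}q_y$. A witness consists of one exact letter for each new cell, followed by $\rho$. Indeed, no window in it is bad, and $[\omega]$ removes all tokens. So $q_y$ is a proper weakening.

The theorem follows from two claims.

**Claim 1.** *A witness for $q_y$, with $y$ good, determines $y$.*

*Proof.* Fix a match of $q_y$ in the witness. It uses cell $\omega$. Otherwise the source of $q$ would stay occupied until the match enters $q^-$, and $q$ would hold.

The first letter thus contains $R$ and a symbol. Unless it is $[\alpha]$, (O3) and (O4) make it open all gates. So it is $[\alpha]$ and produces $S_0$. From here Lemma 4 applies as if many unmarked blocks had already been read.

We show by induction that, up to the first letter in cell $\omega$, all letters are exact and no cell $0_\varphi$ is skipped. Assume this up to some time. We first prove that the work zone is then nonempty.

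This is clear if only letters $[\alpha]$ have been read. Otherwise the later letters form regular slots. Complete the current block with slots of bit $0$, obtaining blocks $B_1,\dots,B_j$. Those within $T_y$ are bitwise below the corresponding unmarked blocks of $y$. No window ending before $B_j$ is bad, as no token has exited.

Suppose $B_1,\dots,B_{i-1}$ are on and their windows are not bad. By (a) and (b), they are unmarked blocks followed by marked blocks, and they spell a prefix of $y$. The marked ones carry the $n$-counting sequence after $o^n$ and a run of $\mathfrak B$ from $s_0$. By Lemma 3, case (c) would require exactly $N$ marked blocks spelling an accepted word. This is impossible because $y$ is good. So if $B_i$ is off, its window is bad.

It follows that $B_1,\dots,B_{j-1}$ are on, and that $B_j$ is on or ends a bad window. In either case Lemma 4(i) gives a work token at the end of $B_j$. Tokens enter the work zone only at the start of a block, so it is nonempty now.

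The next letter therefore cannot be overfull, and so is exact. Suppose the match skipped a cell $0_\varphi$ to reach it. Then the letter contains $P_\varphi$, so it must be $[0_\varphi]$, at least one period later. But then it also contains $P_{\varphi+1}$, a contradiction. This completes the induction.

The final $0_0$ tests the last window. So the prefix before the first $\omega$ consists of letters $[\alpha]$, legal blocks spelling exactly $y$, and one more slot. ∎

**Claim 2.** *If there are finitely many good words, then shortest witnesses for proper weakenings $q'$ of $q$ have bounded length.*

*Proof.* Here "bounded" means independently of $q'$. Fix a shortest witness and a match of $q'$.

*Step 1: reduction to exact letters.* Every gate other than $R$ has a singleton closure. By Lemma 2(i) and (iii), we need only bound a $cl(R)$-interval. Its positions containing $R$ are $cl(R)$-free, and the intervals between them are $P$-intervals. Applying Lemma 2(ii) twice, we need only bound a $P$-interval $J$ with no $P$-free position.

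A position is $P$-free if its letter has no symbol, is overfull, or is $[\alpha]$. So is every position after a letter $[\omega]$. Apart possibly from its last position, $J$ therefore consists of letters $[0_\varphi]$ and $[1_\varphi]$.

Adding $P$ to such a letter opens only additional gates $W_X$ and holds no additional cell. Hence:

(†) At every position of $J$, some token is in the work zone or enters it.

Divide $J$ into *slots*, the maximal runs of one phase. Each slot is a $\{P_\varphi\}$-interval and so has bounded length. It remains to bound their number.

*Step 2: reduction to regular slots.* At each change of phase, every surviving token outside the source moves strictly right. So (†) fails if no token enters the work zone during $M+1$ consecutive slots after the first. In particular, $J$ has boundedly many slots if the source is empty. Assume it is occupied.

Consider a slot, other than the first, that starts with $1_\varphi$ or whose phase does not succeed the previous one. Its first letter empties $e_1,\dots,e_{K-1}$. Delay tokens move at most one cell per slot, so none enters the work zone in the next $K-1\ge M+1$ slots. Such a slot must be among the last $M+2$ slots of $J$.

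After discarding boundedly many slots at both ends, we have a sequence of blocks to which Lemma 4 applies, followed by a further regular slot. No window ending in this sequence is bad.

*Step 3: no block is off.* Suppose one is. After its slot $1$, an occupied $out$ cell must belong to a pattern requiring flag $0$ there. That pattern is in its last block and has only $*$ left, so the window would be bad. Hence no $out$ cell is occupied. By Lemma 4(ii), the work zone is empty in slot $2$, and (†) fails in slot $3$.

*Step 4: the number of blocks is bounded.* Discard $n$ more initial blocks. Every remaining block ends a window satisfying (a) or (b). So we have unmarked blocks followed by marked blocks. The $z$-components of the marked blocks are $n$-counting, so their number is bounded by Lemma 3.

If there are sufficiently many unmarked blocks, then, as good words have bounded length, some $N$ consecutive ones spell a word accepted by $\mathfrak B$. We can choose them to be preceded by $n$ and followed by $n+2$ unmarked blocks.

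Delete letters $[1_\varphi]$ so that these $N$ blocks become the marked blocks prescribed by (b), and the next block becomes off. By Lemma 3, the window ending in the off block satisfies (c). Later windows containing it are not bad by definition. So no token exits, and by Lemma 4(iv) the original token set is restored $n+1$ blocks later. The new word still falsifies $q$.

The deleted letters are disjoint from $P$, so the match of $q'$ passed only empty gates at them. The new word therefore satisfies $q'$. It is a shorter witness, a contradiction. ∎

By Claim 1, distinct good words need distinct negative examples. By Claim 2 and Lemma 1, a characterisation exists if there are finitely many good words. ∎

**Proof of Theorem 5.** For membership, use the distance automaton from Theorem 1, with $\Lambda$ the closed subsets of $\sigma$. Labels are subsets of $\sigma$ or $\bot$, so the automaton can be built in exponential time. It is limited iff $q$ is characterisable, which gives ExpSpace. An unsatisfiable $q$ is not characterisable: no finite set of examples separates it from all $\bigcirc^iA$ with $A\in\sigma$.

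For hardness, by Theorem 4 it suffices to show that finiteness of the set of good words is ExpSpace-hard, with $n$ in unary.

Take a deterministic, always halting, exponential-space machine and an input $x$. Let halting configurations repeat. Choose $n$ polynomial in $|x|$ so that, with $h=N-2$, the computation fits in $h$ cells and halts in fewer than $2^h$ steps. A letter of $\Delta$ consists of an element of $Z$, a *reset bit* and a configuration symbol. Impose these conditions.

1. The $Z$-components follow the $h$-counting rule with the overflow exception dropped, and parity changes exactly once in every $h$ steps. The word thus splits into rows of length $h$ that count modulo $2^h$.
2. The reset bit is constant in each row and equals the row's last carry.
3. A row with reset bit $1$ holds the initial configuration on $x$.
4. In any other row, each configuration symbol follows from the three nearest symbols of the previous row by the machine's local rule. Neighbours outside the row count as blanks.
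5. The rejecting state does not occur.

Each condition can be checked on factors of length $N=h+2$ by a DFA of polynomial size. It remembers a constant number of letters at the two ends and counts parity changes up to two. For condition 3, it compares the row starting at the factor's second position with the initial configuration. Let $\mathfrak B$ accept iff one of the checks fails.

Every sufficiently long good word contains a reset row followed by $2^h-1$ further rows, and hence the whole computation. If the machine rejects, there are therefore finitely many good words. If it accepts, repeating this cycle gives arbitrarily long ones. Since ExpSpace is closed under complement, hardness follows. ∎
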